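\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\Net}{\mathcal N}

\title{Exact Sup-Norm Risk of Diffusion-based Spectral Algorithms\\ for Regression on Unknown Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression on an unknown smooth $d$-dimensional manifold from $N$ inputs, of which $m$ are labeled. For targets in a diffusion space, Xia, Jiang and Shi bounded the uniform error of a graph-based spectral algorithm by $m^{-1/2+\alpha}$ plus a term that vanishes only if $N\gg m^{2d+8}$. We determine the minimax uniform error of this problem, including its constant. It is asymptotic to an explicit multiple of $((\log m)^{d/2}\log\log m/m)^{1/2}$ for every $N\ge m$. A spectral algorithm built on a corrected graph Laplacian attains this value over the whole manifold. It needs no unlabeled data and no knowledge of the manifold, the sampling density or the smoothness of the target. The result covers all continuous positive densities and a much weaker source condition. We also show that the original algorithm, with different hyperparameters, has uniform error $O(m^{-1/2+\alpha})$ for every $N\ge m$.
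\end{abstract}

\section{Introduction}

Many data sets with a large number $D$ of coordinates have few degrees of freedom. A standard model places the inputs on a compact manifold $\M\subset\R^D$ of dimension $d$, which the learner does not know. We consider regression in this model. We observe independent pairs $(x_i,y_i)$, $1\le i\le m$, and possibly unlabeled inputs $x_{m+1},\dots,x_N$. The goal is to estimate $f^*(x)=\E[y\mid x]$ in the uniform norm.

Spectral algorithms \cite{BPR} estimate $f^*$ by applying a filter to a kernel matrix. With the heat kernel of $\M$ they converge at nearly parametric rates \cite{MRD,XS}, but this kernel is unavailable when $\M$ is unknown. Xia, Jiang and Shi \cite{XJS} replaced it by a kernel assembled from $K$ eigenpairs of a graph Laplacian. They assume uniform sampling, labels bounded by $M$, and a source condition of order $r>1$ for the heat kernel at time $t$. For the usual filters, they summarize their main theorem \cite[Theorem 4]{XJS} as
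\begin{equation}\label{eq:old}
\max_{j\le N}|\tilde f(x_j)-f^*(x_j)|=\tilde O\left(m^{-\frac12+\alpha}+m^{1+\frac3{2r+1}}\Big(\frac1K+\Big(\frac{\log N}N\Big)^{\frac1{2d+8}}\Big)\right),
\end{equation}
where $\alpha>0$ is arbitrary. The second term tends to zero only if $N\gg m^{2d+8}$. The first contains a loss $m^\alpha$. The tuning depends on $r$ and on the spectrum of $\M$.

The second term comes from estimating the heat kernel. Uniform bounds for graph approximations of heat kernels and semigroups are given in \cite{DWW,HHS,CW}; for example, \cite{CW} obtains $N^{-2/(d+6)}$ for the semigroup, up to logarithms. Errors of this size fall below $m^{-1/2}$ only when $N$ is polynomially larger than $m$. On the other hand, unlabeled data are not needed for classes of finite smoothness. This is known for local polynomials \cite{BL}. For graph Laplacian eigenvectors it was shown by Green, Balakrishnan and Tibshirani \cite{GBT} and, for all H\"older exponents and up to logarithms, by Rosa and Rousseau \cite{RR}, in empirical $L^2$ norms. These results do not identify the uniform risk over diffusion spaces.

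Exact constants in the uniform norm have been studied on known domains. For H\"older classes see \cite{Kor,Don}, \cite{Ber} for random design, and \cite{BCKL} for a known manifold. The results closest to ours are those of Golubev, Levit and Tsybakov \cite{GLT}, who found the constant for analytic functions of one variable in Gaussian noise, and of Golubev, Lepski and Levit \cite{GLL}, who obtained an adaptive asymptotically minimax procedure from projection estimators. On the Sobolev scale, adaptation necessarily changes the constant \cite{Tsy}.

In this paper we show that, under the assumptions of \cite{XJS}, the right side of \eqref{eq:old} can be replaced by
\begin{equation}\label{eq:new}
(1+o(1))\,M\left(\frac{d\,\mathrm{vol}(\M)}{(4\pi(2r+1)t)^{d/2}\,\Gamma(\frac d2+1)}\right)^{\frac12}\left(\frac{(\log m)^{d/2}\log\log m}{m}\right)^{\frac12}
\end{equation}
for every $N\ge m$, once the graph Laplacian is corrected and the truncation level is chosen from the data (Theorem \ref{thm:upper}). The bound holds on all of $\M$. No estimator has a smaller constant, even if it knows $\M$ and has arbitrarily many unlabeled inputs (Theorem \ref{thm:lower}). Both theorems allow non-uniform sampling and targets outside every diffusion space. For the uncorrected algorithm of \cite{XJS}, we show that a change of hyperparameters removes the second term of \eqref{eq:old} (Theorem \ref{thm:plain}).

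The upper bound rests on two constructions. The first recovers the low eigenspaces of the Laplacian from the labeled inputs alone, with error far below $m^{-1/2}$. It uses no eigenvalue gaps and no derivatives of the density. The second is a version of Lepski's method \cite{Lep} that compares estimators through a variance-weighted soft maximum and loses nothing in the leading constant.

Section \ref{sec:background} fixes notation and constructs the corrected graph Laplacian. Section \ref{sec:main} gives the algorithm and the convergence results, which are proved in Section \ref{sec:proofs}. The auxiliary results of Section \ref{sec:background} are proved in the Appendix.

\section{Notation and Background}\label{sec:background}

Throughout, $\M\subset\R^D$ is a compact connected $C^\infty$ submanifold of dimension $d\ge1$ without boundary. We write $dx$ for its volume measure, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(dx)$. The inputs $x_1,\dots,x_N$ are independent with law $\nu=p\,dx$, where $p$ is continuous and $p_{\min}=\min p>0$. The unlabeled inputs are independent of the labeled pairs.

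For a vector $u\in\R^m$, or a function with values $u_i=u(x_i)$, put $\|u\|_m^2=m^{-1}\sum_{i\le m}u_i^2$. The symbol $|\cdot|$ denotes the Euclidean norm. We abbreviate
\[
\omega=\log\log m .
\]
All limits are taken as $m\to\infty$. Constants $c,C$ and terms $o(1)$ are deterministic. They may depend on $\M$, $p$ and the fixed parameters in the assumptions, but not on $N$.

\subsection{Manifold and Heat Kernel}

Let $\Delta\ge0$ be the Laplace--Beltrami operator, with eigenvalues $0=\mu_1\le\mu_2\le\cdots$ and $L^2(dx)$-orthonormal eigenfunctions $\psi_k$. The heat kernel is $H_t(x,z)=\sum_ke^{-t\mu_k}\psi_k(x)\psi_k(z)$. The Sobolev space $W^\ell$ has norm $\|(1+\Delta)^{\ell/2}u\|_2$, and embeds in $C^j$ if $\ell>j+d/2$. Let $V_\Lambda=\mathrm{span}\{\psi_k:\mu_k\le\Lambda\}$, and let $\Pi_\Lambda$ be the orthogonal projection onto $V_\Lambda$, with kernel $\Pi_\Lambda(x,z)$. We use the local Weyl law \cite{Hor} and the Bernstein inequality for eigenfunction sums \cite{FM,IO}.

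\begin{lemma}\label{lem:weyl}
Let $c_d=(4\pi)^{-d/2}/\Gamma(\frac d2+1)$. For $\Lambda\ge1$,
\begin{align}
\Pi_\Lambda(x,x)&=c_d\Lambda^{d/2}+O(\Lambda^{(d-1)/2})&&\text{uniformly in }x\in\M,\label{eq:weyl}\\
\|\nabla u\|_\infty&\le C\sqrt\Lambda\,\|u\|_\infty&&\text{for all }u\in V_\Lambda.\label{eq:bern}
\end{align}
\end{lemma}

The empirical Gram matrix of $(\psi_k)_{\mu_k\le\Lambda}$ has mean squared Frobenius error at most $\sup_x\Pi_\Lambda(x,x)^2/m$. So if $\Lambda=m^{o(1)}$, Markov's inequality shows that, with probability at least $1-m^{-1/2+o(1)}$,
\begin{equation}\label{eq:gram}
\Big|\|u\|_m^2-\int u^2\,d\nu\Big|\le m^{-1/4}\|u\|_2^2\qquad\text{for all }u\in V_\Lambda.
\end{equation}

Let $K_\epsilon(x,z)=(4\pi\epsilon)^{-d/2}e^{-|x-z|^2/(4\epsilon)}$ and $K_\epsilon u=\int K_\epsilon(\cdot,z)u(z)\,dz$. The following expansion is standard; see Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:expand}
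There are differential operators $P_i$ with $P_0=I$ and $uP_11-P_1u=\Delta u$ such that, for all integers $l\ge1$, $j\ge0$ and all $0<\epsilon\le1$,
\[
\Big\|K_\epsilon u-\sum_{i<l}\epsilon^iP_iu\Big\|_{C^j}\le C_{l,j}\,\epsilon^l\|u\|_{C^{2l+j}}.
\]
\end{lemma}

\subsection{Diffusion Spaces and Source Conditions}

For $s,\gamma,R>0$ define
\[
\mathcal F(s,\gamma,R)=\Big\{f:\ \sum_ke^{s\mu_k^\gamma}\langle f,\psi_k\rangle^2\le R^2\Big\}.
\]
For $\gamma=1$ this is a ball in the diffusion space $\mathcal H_s$, the reproducing kernel Hilbert space of $H_s$. For $\gamma<1$ it contains functions that lie in no diffusion space.

The source condition of \cite{XJS} is $f^*=T_\nu^rg$ with $g\in\mathcal H_t$ and $r>1$. There $p=1/\mathrm{vol}(\M)$ and $T_\nu\psi_k=pe^{-t\mu_k}\psi_k$, so
\begin{equation}\label{eq:source}
\{T_\nu^rg:\|g\|_{\mathcal H_t}\le R_0\}=\mathcal F\big((2r+1)t,\,1,\,p^rR_0\big).
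\end{equation}

\subsection{Regularization Family and Spectral Algorithm}\label{sec:spectral}

We consider filters $g_\lambda$ of qualification at least one, in the sense that
\begin{equation}\label{eq:filter}
u\,|1-ug_\lambda(u)|\le\lambda\qquad\text{for all }u>0.
\end{equation}
Ridge regression, spectral cut-off and gradient flow satisfy \eqref{eq:filter}. A filter given only on a bounded interval can be continued by $1/u$.

Suppose we are given finitely many pairs $(\tilde\mu_k,\tilde\psi_k)$, where the $\tilde\psi_k$ are functions on $\M$ or on the sample. For a truncation level $\Lambda$ and a time $t>0$, the spectral algorithm is
\begin{equation}\label{eq:estimator}
\tilde H(x,z)=\sum_{\tilde\mu_k\le\Lambda}e^{-t\tilde\mu_k}\tilde\psi_k(x)\tilde\psi_k(z),\qquad
\tilde f_\Lambda=\frac1m\sum_{i=1}^m[g_\lambda(\mathbf H)y]_i\,\tilde H(x_i,\cdot),
\end{equation}
where $\mathbf H=(\tilde H(x_i,x_j)/m)_{i,j\le m}$ and $y=(y_i)_{i\le m}$. The value $g_\lambda(0)$ does not affect $\tilde f_\Lambda$. This is Steps 3--7 of \cite[Algorithm 1]{XJS}, with both truncation numbers equal to $\#\{k:\tilde\mu_k\le\Lambda\}$. We always take
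\begin{equation}\label{eq:lambda}
0<\lambda\le e^{-t\Lambda}/m,
\end{equation}
so that the regularization comes from the truncation.

Let $\Phi_\Lambda=(\tilde\psi_k)_{\tilde\mu_k\le\Lambda}$, a column vector, and let $\tilde V_\Lambda$ be the span of its entries. Put $G_\Lambda=m^{-1}\sum_{i\le m}\Phi_\Lambda(x_i)\Phi_\Lambda(x_i)^T$. When $G_\Lambda$ is invertible, define
\[
\kappa_\Lambda(x)=\Phi_\Lambda(x)^TG_\Lambda^{-1}\Phi_\Lambda(x),\qquad
a_\Lambda(x)=\Big(\tfrac1m\Phi_\Lambda(x)^TG_\Lambda^{-1}\Phi_\Lambda(x_i)\Big)_{i\le m},
\]
and $S_\Lambda u(x)=a_\Lambda(x)^Tu$ for $u\in\R^m$. Thus $S_\Lambda u$ is the least squares fit to $u$ in $\tilde V_\Lambda$, and $S_\Lambda$ reproduces the elements of $\tilde V_\Lambda$. The next lemma is proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:ls}
Let $\Lambda\le\Lambda'$, and suppose that $G_\Lambda$ and $G_{\Lambda'}$ are invertible. Then
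\begin{gather}
|a_\Lambda(x)|^2=\frac{\kappa_\Lambda(x)}m,\qquad |a_{\Lambda'}(x)-a_\Lambda(x)|^2=\frac{\kappa_{\Lambda'}(x)-\kappa_\Lambda(x)}m,\label{eq:pyth}\\
|S_\Lambda u(x)|\le\sqrt{\kappa_\Lambda(x)}\,\|u\|_m,\label{eq:stab}\\
|\tilde f_\Lambda(x)-S_\Lambda y(x)|\le m^{-1}\|G_\Lambda^{-1}\|\sqrt{\kappa_\Lambda(x)}\,\|y\|_m.\label{eq:filtererror}
\end{gather}
\end{lemma}

\subsection{Corrected Graph Laplacian and Eigenspace Estimation}\label{sec:graph}

We now construct pairs $(\tilde\mu_k,\tilde\psi_k)$ from $x_1,\dots,x_m$. Noiseless inputs are known to determine a smooth manifold and its volume measure to high order \cite{AL,Div}. We exploit this with three familiar devices: Richardson extrapolation, quadrature on scattered points \cite{MNW}, and the addition of an ambient kernel norm to a graph energy \cite{BNS}. Set
\[
n=30d,\qquad\epsilon=m^{-1/(6d)},\qquad\delta=\epsilon^3,\qquad\rho=m^{-4},\qquad b_l=(-1)^{l-1}\binom nl,
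\]
and define
\[
\bar K=\sum_{l=1}^nb_lK_{l\delta},\qquad\bar J=\sum_{l=1}^n\frac{b_l}{l\epsilon}K_{l\epsilon}.
\]
The vertex weights $w\in\R^m$ solve the linear program
\begin{equation}\label{eq:lp}
\min_{w\in\R^m}\ \max_{i\le m}\Big|\sum_{j=1}^mw_j\bar K(x_i,x_j)-1\Big|+\delta^n\sum_{j=1}^m|w_j|.
\end{equation}
If there are several minimizers, we take the one of least Euclidean norm. Let $\mathbf L$ be the un-normalized graph Laplacian with the signed affinities $w_iw_j\bar J(x_i,x_j)$, so that
\[
u^T\mathbf Lv=\frac12\sum_{i,j\le m}w_iw_j\bar J(x_i,x_j)(u_i-u_j)(v_i-v_j).
\]

Let $Q$ be the Mat\'ern kernel on $\R^D$ whose reproducing kernel Hilbert space is the Sobolev space of order $3n+(D-d)/2$. The Hilbert space $\W$ of its restriction to $\M$ equals $W^{3n}$, with an equivalent norm \cite{FW}. The matrix $\mathbf Q=(Q(x_i,x_j))_{i,j\le m}$ is almost surely positive definite. Put
\[
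\mathbf B=\mathrm{diag}(w),\qquad\mathbf A=\mathbf L+\mathbf B+\rho\,\mathbf Q^{-1}.
\]
If $\mathbf A$ is positive definite, choose a basis of $\R^m$ that diagonalizes both quadratic forms. Keep the basis vectors $\mathbf v_k$ with $\mathbf v_k^T\mathbf B\mathbf v_k>0$, scale them so that $\mathbf v_k^T\mathbf B\mathbf v_k=1$, and set
\begin{equation}\label{eq:pairs}
\tilde\mu_k=\mathbf v_k^T\mathbf A\mathbf v_k-1,\qquad\tilde\psi_k=\sum_{i=1}^m(\mathbf Q^{-1}\mathbf v_k)_i\,Q(x_i,\cdot).
\end{equation}
The following theorem is proved in Appendix \ref{app:eigen}.

\begin{theorem}\label{thm:eigen}
For large $m$ there is an event $E_1$, determined by $x_1,\dots,x_m$ and of probability at least $1-m^{-1/2+o(1)}$, on which $\mathbf A$ is positive definite and the pairs \eqref{eq:pairs} satisfy, uniformly in $e^{\sqrt\omega}\le\Lambda\le e^{\omega^2}$:
\begin{enumerate}
\item[(a)] $G_\Lambda\succeq(1-o(1))p_{\min}I$ and $\|\kappa_\Lambda\|_\infty\le(1+o(1))c_d\Lambda^{d/2}/p_{\min}$;
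\item[(b)] $\|\nabla u\|_\infty\le C\sqrt\Lambda\|u\|_\infty$ for all $u\in\tilde V_\Lambda$;
\item[(c)] for each $u\in V_{\Lambda-1}$ there is $\tilde u\in\tilde V_\Lambda$ with $\|u-\tilde u\|_\infty\le m^{-1+o(1)}\|u\|_2$.
\end{enumerate}
\end{theorem}

\section{Main Results}\label{sec:main}

\subsection{Adaptive Diffusion-Based Spectral Algorithm}

It remains to choose $\Lambda$. Let $\sigma$ be the noise level of Assumption \ref{ass:noise} below, and consider the grid
\[
\G=\{e^{j/\omega}:\ j\in\mathbb N,\ \omega^{3/2}\le j\le\omega^3\}.
\]
For $\Lambda\in\G$, let $\Net_\Lambda$ be a maximal subset of $\{x_1,\dots,x_m\}$ with pairwise Euclidean distances at least $(\omega\sqrt\Lambda)^{-1}$, chosen greedily in the order of the indices. Define
\begin{gather*}
v_\Lambda(x)=\frac{\sigma^2\kappa_\Lambda(x)}m,\qquad\bar v_\Lambda=\max_{\Net_\Lambda}v_\Lambda,\qquad h_\Lambda=\log(2\,\#\Net_\Lambda),\\
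U_\Lambda=\sqrt{2h_\Lambda\bar v_\Lambda},\qquad\theta_\Lambda=\sqrt{2h_\Lambda/\bar v_\Lambda}.
\end{gather*}
For $\Lambda\le\Lambda'$ and a function $u$ on $\Net_{\Lambda'}$, put
\begin{equation}\label{eq:softmax}
F_{\Lambda,\Lambda'}(u)=\frac1{\theta_{\Lambda'}}\log\sum_{x\in\Net_{\Lambda'}}2\cosh\big(\theta_{\Lambda'}u(x)\big)\exp\Big(\frac{\theta_{\Lambda'}^2v_\Lambda(x)}2\Big).
\end{equation}
This quantity bounds the expected maximal error of an estimator with bias $u$ and variance $v_\Lambda$. It treats the two jointly, whereas a triangle inequality would lose a constant factor. With $\tau_0=4\log\omega$, we select
\begin{equation}\label{eq:select}
\hat\Lambda=\min\Big\{\Lambda\in\G:\ F_{\Lambda,\Lambda'}(S_{\Lambda'}y-S_\Lambda y)\le U_{\Lambda'}+\frac{\tau_0}{\theta_{\Lambda'}}\ \text{ for all }\Lambda'\in\G,\ \Lambda'>\Lambda\Big\}.
\end{equation}
The set in \eqref{eq:select} contains $\max\G$. The procedure is collected in Algorithm \ref{alg}. If one of its quantities is undefined, it returns zero; for large $m$ this does not happen on $E_1$.

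\begin{algorithm}
\caption{Adaptive diffusion-based spectral algorithm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} labeled data $\{(x_i,y_i)\}_{i\le m}$, dimension $d$, noise level $\sigma$, a filter $g_\lambda$, any $t>0$.
\STATE \textbf{Step 1.} Solve \eqref{eq:lp} and form $\mathbf A$ and $\mathbf B$.
\STATE \textbf{Step 2.} Find the pairs $(\tilde\mu_k,\tilde\psi_k)$ in \eqref{eq:pairs}.
\STATE \textbf{Step 3.} Select $\hat\Lambda$ by \eqref{eq:select}.
\STATE \textbf{Output:} the estimator $\tilde f_{\hat\Lambda}$ in \eqref{eq:estimator}, with $\lambda=e^{-t\hat\Lambda}/m$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Results}

\begin{assumption}\label{ass:source}
$f^*\in\mathcal F(s,\gamma,R)$ for some $s,\gamma,R>0$.
\end{assumption}

By \eqref{eq:source}, the source condition of \cite{XJS} is the case $\gamma=1$, $s>3t$. The range $0<s\le3t$, left open there, is included.

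\begin{assumption}\label{ass:noise}
For some $\sigma>0$, the noise $\zeta=y-f^*(x)$ satisfies $\E[e^{a\zeta}\mid x]\le e^{\sigma^2a^2/2}$ for all $a\in\R$.
\end{assumption}

By Hoeffding's lemma, the condition $|y|\le M$ of \cite{XJS} implies Assumption \ref{ass:noise} with $\sigma=M$.

\begin{assumption}\label{ass:filter}
The filter satisfies \eqref{eq:filter}, and $\lambda$ satisfies \eqref{eq:lambda}.
\end{assumption}

Define
\begin{equation}\label{eq:rate}
\Lambda_m=\Big(\frac{\log m}s\Big)^{1/\gamma},\qquad
\Psi_m=\sigma\left(\frac{d\,c_d\,\Lambda_m^{d/2}\log\Lambda_m}{p_{\min}\,m}\right)^{1/2}.
\end{equation}
Let $\Lambda_*$ be the smallest element of $\G$ that is at least $(1+1/\omega)\Lambda_m+1$. Since $\log\Lambda_m=(\omega-\log s)/\gamma$, it exists for large $m$, and $\Lambda_*=(1+o(1))\Lambda_m$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{ass:source}--\ref{ass:filter} hold, and use the pairs \eqref{eq:pairs}. The following statements hold uniformly over $f^*\in\mathcal F(s,\gamma,R)$, the noise law, the filter and $t$.
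\begin{enumerate}
\item[(i)] For large $m$ and all $\tau>0$, with probability at least $1-e^{-\tau}-m^{-1/3}$,
\[
\|\tilde f_{\Lambda_*}-f^*\|_\infty\le(1+o(1))\,\Psi_m\Big(1+\frac{2\tau}{d\log\Lambda_m}\Big)^{1/2}.
\]
\item[(ii)] With probability tending to one, the output of Algorithm \ref{alg} satisfies
\[
\|\tilde f_{\hat\Lambda}-f^*\|_\infty\le(1+o(1))\,\Psi_m.
\]
\end{enumerate}
\end{theorem}

Algorithm \ref{alg} uses none of $\M,p,s,\gamma,R$ and no unlabeled input. Taking $\gamma=1$, $s=(2r+1)t$, $p=1/\mathrm{vol}(\M)$ and $\sigma=M$ gives \eqref{eq:new}.

For the lower bound we consider two label models. In the \emph{Gaussian model}, $y$ given $x$ has law $N(f(x),\sigma^2)$. In the \emph{binary model}, $y=\pm\sigma$ with probabilities $(1\pm f(x)/\sigma)/2$. Both satisfy Assumption \ref{ass:noise}, and the second satisfies the boundedness assumption of \cite{XJS} with $M=\sigma$.

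\begin{theorem}\label{thm:lower}
Let $N=N_m\ge m$ be arbitrary, and let $I_m\subset\{1,\dots,N\}$ be deterministic with $\#I_m\ge\Lambda_m^{d/2}$. In either label model, for every $\eta\in(0,1)$,
\[
\inf_{\hat f}\ \sup_{f\in\mathcal F(s,\gamma,R),\ \|f\|_\infty\le\sigma}\Prob_f\Big(\max_{j\in I_m}|\hat f(x_j)-f(x_j)|>(1-\eta)\Psi_m\Big)\longrightarrow1.
\]
The infimum is over all estimators, which may depend on $\M,p,s,\gamma,R,\sigma$.
\end{theorem}

Thus $\Psi_m$ is the exact threshold for the uniform error. This is so whether the error is measured on $\M$, on the whole sample, or on the unlabeled inputs, provided there are at least $\Lambda_m^{d/2}$ of them.

Our last result concerns the graph Laplacian of \cite{XJS},
\begin{equation}\label{eq:plainL}
(L_{un}u)_i=\frac1{\epsilon N}\sum_{j=1}^NK_\epsilon(x_i,x_j)(u_i-u_j),\qquad 1\le i\le N.
\end{equation}
We take its eigenvectors orthonormal for $\|u\|_N^2=N^{-1}\sum_{i\le N}u_i^2$. With these eigenpairs, \eqref{eq:estimator} is Algorithm 1 of \cite{XJS}, up to constant rescalings of $t$ and of the kernel. Put $\mathsf d_i=N^{-1}\sum_{j\le N}K_\epsilon(x_i,x_j)$ and $\mathsf d_{\min}=\min_i\mathsf d_i$.

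\begin{theorem}\label{thm:plain}
Let $0<\alpha<1/2$ and $l=\lceil d/(2\alpha)\rceil$. Suppose that $p\in C^\infty$, that $f^*\in C^{2l}$, and that Assumptions \ref{ass:noise} and \ref{ass:filter} hold. Use the eigenpairs of \eqref{eq:plainL} with $\epsilon=m^{-\alpha/d}$ and $\Lambda=\mathsf d_{\min}/(2\epsilon)$. Then for every $N\ge m$ and $t>0$, with probability at least $1-Cm^{-\alpha}$,
\[
\max_{j\le N}|\tilde f_\Lambda(x_j)-f^*(x_j)|\le Cm^{-\frac12+\alpha}.
\]
The constant depends only on $\M,p,\sigma,\alpha$ and $\|f^*\|_{C^{2l}}$.
\end{theorem}

The principle behind Theorem \ref{thm:plain} is due to \cite{GBT,RR}: the span of the graph eigenvectors approximates smooth functions much better than the eigenvectors approximate their limits.

\begin{remark}
The results are asymptotic for a fixed smooth manifold. They do not exclude a benefit from unlabeled data over families of increasingly complicated manifolds, as in \cite{Niy}. The terms $o(1)$ decay slowly, and the parameters of Subsection \ref{sec:graph} were chosen to simplify the proofs rather than for numerical use. We do not claim the exact constant for the uncorrected Laplacian \eqref{eq:plainL}.
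\end{remark}

\section{Convergence Analysis}\label{sec:proofs}

We first bound the error of truncating at $\Lambda_*$, and then the effect of selecting the level from the data. These two steps prove Theorem \ref{thm:upper}. The last two subsections prove Theorems \ref{thm:lower} and \ref{thm:plain}.

Throughout, $m$ is large, and a subscript $*$ stands for $\Lambda_*$. Given the inputs, the noise vector $\zeta=(\zeta_i)_{i\le m}$ has independent entries, so
\begin{equation}\label{eq:subg}
\E[e^{a^T\zeta}\mid x_1,\dots,x_N]\le e^{\sigma^2|a|^2/2}\qquad(a\in\R^m).
\end{equation}
Also $\E\|y\|_m^2\le\|f^*\|_\infty^2+\sigma^2\le C$. Hence the event $E_2=\{\|y\|_m\le m^{1/4}\}$ has probability at least $1-Cm^{-1/2}$.

\subsection{Truncation Error Analysis}

\begin{lemma}\label{lem:trunc}
Under Assumption \ref{ass:source}, the following statements hold on $E_1$.
\begin{enumerate}
\item[(a)] Uniformly in $\Lambda\in\G$, we have $\bar v_\Lambda>0$, $h_\Lambda=(\frac d2+o(1))\log\Lambda$, and $\|u\|_\infty\le(1+o(1))\max_{\Net_\Lambda}|u|$ for all $u\in\tilde V_\Lambda$.
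\item[(b)] $\bar v_*\le(1+o(1))\Psi_m^2/(d\log\Lambda_m)$ and $U_*\le(1+o(1))\Psi_m$.
\item[(c)] There is $f_0\in\tilde V_*$ with $\|f^*-f_0\|_\infty\le m^{-1/2}e^{-\omega^2}$. Moreover, $\|S_*f^*-f^*\|_\infty=o(\Psi_m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the definition of $E_1$ in Appendix \ref{app:eigen}, every point of $\M$ is within geodesic distance $\delta$ of a labeled input. Here $\delta=o((\omega\sqrt\Lambda)^{-1})$ uniformly on $\G$. Geodesic and Euclidean distances on $\M$ are comparable. Hence every point is within geodesic distance $C(\omega\sqrt\Lambda)^{-1}$ of $\Net_\Lambda$, and comparing volumes gives $\#\Net_\Lambda\asymp(\omega\sqrt\Lambda)^d$. Since $\log\Lambda\ge\sqrt\omega$, the formula for $h_\Lambda$ follows. Theorem \ref{thm:eigen}(b) gives
\[
\|u\|_\infty\le\max_{\Net_\Lambda}|u|+\frac C\omega\|u\|_\infty\qquad(u\in\tilde V_\Lambda).
\]
Theorem \ref{thm:eigen}(c), applied to a constant, shows that $\tilde V_\Lambda\ne\{0\}$. So $\Phi_\Lambda$ does not vanish identically on $\Net_\Lambda$, and $\bar v_\Lambda>0$.

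(b) This follows from part (a), Theorem \ref{thm:eigen}(a) and $\Lambda_*=(1+o(1))\Lambda_m$.

(c) Put $\Lambda=\Lambda_*-1$. Then $\Lambda=e^{O(\omega)}$ and $s\Lambda^\gamma\ge(1+\frac\gamma{2\omega})\log m$. The embedding $W^d\subset C^0$ gives
\[
\|f^*-\Pi_\Lambda f^*\|_\infty\le CR\sup_{\mu\ge\Lambda}(1+\mu)^{d/2}e^{-s\mu^\gamma/2}\le m^{-1/2}\exp\Big(O(\omega)-\frac{\gamma e^\omega}{4\omega}\Big),
\]
because the supremum is attained at $\mu=\Lambda$ for large $m$. Applying Theorem \ref{thm:eigen}(c) to $\Pi_\Lambda f^*$ produces $f_0$. Since $S_*f_0=f_0$, \eqref{eq:stab} yields
\[
\|S_*f^*-f^*\|_\infty\le\big(1+\|\kappa_*\|_\infty^{1/2}\big)\|f^*-f_0\|_\infty\le m^{-1/2}e^{O(\omega)-\omega^2}=o(\Psi_m).\qedhere
\]
\end{proof}

\subsection{Selection Error Analysis}

\begin{lemma}\label{lem:select}
Suppose that Assumptions \ref{ass:source} and \ref{ass:noise} hold, and condition on inputs in $E_1$. With probability at least $1-3/\omega$, we have $\hat\Lambda\le\Lambda_*$ and
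\[
\max_{\Net_*}|S_{\hat\Lambda}y-S_*f^*|\le U_*\Big(1+\sqrt{\frac{\tau_0}{h_*}}+\frac{\tau_0}{h_*}\Big).
\]
\end{lemma}

\begin{proof}
Writing $2\cosh$ as a sum of two exponentials shows that $F_{\Lambda,\Lambda'}$ is convex and that its gradient has $\ell^1$ norm at most one. In particular, it is $1$-Lipschitz for the maximum norm on $\Net_{\Lambda'}$. We also use the identities $\theta_\Lambda U_\Lambda=\theta_\Lambda^2\bar v_\Lambda=2h_\Lambda$.

\emph{Step 1: the level $\Lambda_*$ is accepted.} Fix $\Lambda'\in\G$ with $\Lambda'>\Lambda_*$, and write $F=F_{\Lambda_*,\Lambda'}$ and $\theta=\theta_{\Lambda'}$. With $f_0$ from Lemma \ref{lem:trunc},
\[
S_{\Lambda'}y-S_*y=(S_{\Lambda'}-S_*)\zeta+(S_{\Lambda'}-S_*)(f^*-f_0).
\]
By \eqref{eq:pyth} and $h_{\Lambda'}=O(\omega^2)$,
\[
\theta\max_{\Net_{\Lambda'}}|(S_{\Lambda'}-S_*)(f^*-f_0)|\le\sigma^{-1}\sqrt{2mh_{\Lambda'}}\,\|f^*-f_0\|_m\le1.
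\]
By \eqref{eq:pyth} and \eqref{eq:subg},
\[
\E\,e^{\theta F((S_{\Lambda'}-S_*)\zeta)}\le\sum_{x\in\Net_{\Lambda'}}2e^{\theta^2(v_{\Lambda'}(x)-v_*(x))/2}\,e^{\theta^2v_*(x)/2}\le e^{2h_{\Lambda'}}=e^{\theta U_{\Lambda'}}.
\]
By Markov's inequality and the Lipschitz property, the inequality in \eqref{eq:select} fails for the pair $(\Lambda_*,\Lambda')$ with probability at most $e^{1-\tau_0}$.

\emph{Step 2: any accepted level up to $\Lambda_*$ is accurate.} Fix $\Lambda\in\G$ with $\Lambda\le\Lambda_*$. Write $F=F_{\Lambda,\Lambda_*}$ and $u=(S_*-S_\Lambda)f^*$. The function $u$ is deterministic given the inputs, and $S_\Lambda y-S_*f^*=S_\Lambda\zeta-u$. By \eqref{eq:subg},
\[
\E\sum_{x\in\Net_*}2\cosh\big(\theta_*(S_\Lambda\zeta-u)(x)\big)\le e^{\theta_*F(u)}.
\]
So, with probability at least $1-e^{-\tau_0}$,
\begin{equation}\label{eq:s1}
\max_{\Net_*}|S_\Lambda y-S_*f^*|\le F(u)+\tau_0/\theta_*.
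\end{equation}
Let $(\pi_x)_{x\in\Net_*}$ be the gradient of $F$ at $u$. By convexity,
\[
F(S_*y-S_\Lambda y)\ge F(u)+a^T\zeta,\qquad a=\sum_{x\in\Net_*}\pi_x\big(a_*(x)-a_\Lambda(x)\big).
\]
The vector $a$ is deterministic given the inputs. Since $\sum|\pi_x|\le1$, \eqref{eq:pyth} gives $\sigma^2|a|^2\le\bar v_*$. So, with probability at least $1-e^{-\tau_0}$,
\begin{equation}\label{eq:s2}
F(u)\le F(S_*y-S_\Lambda y)+\sqrt{2\tau_0\bar v_*}.
\end{equation}

\emph{Step 3: conclusion.} The exceptional events of Steps 1 and 2 have total probability at most $3\,\#\G\,e^{-\tau_0}\le3/\omega$. Outside them, $\hat\Lambda\le\Lambda_*$. If $\hat\Lambda<\Lambda_*$, combine \eqref{eq:s1}, \eqref{eq:s2} and the inequality in \eqref{eq:select} with $\Lambda'=\Lambda_*$. This gives
\[
\max_{\Net_*}|S_{\hat\Lambda}y-S_*f^*|\le U_*+\sqrt{2\tau_0\bar v_*}+2\tau_0/\theta_*,
\]
which is the stated bound. If $\hat\Lambda=\Lambda_*$, then $u=0$ and $F(0)\le U_*$, so \eqref{eq:s1} suffices.
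\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

On $E_1\cap E_2$, \eqref{eq:filtererror} and Theorem \ref{thm:eigen}(a) give
\[
\max_{\Lambda\in\G}\|\tilde f_\Lambda-S_\Lambda y\|_\infty\le m^{-3/4+o(1)}=o(\Psi_m).
\]
If $\Lambda\in\G$ and $\Lambda\le\Lambda_*$, then $S_\Lambda y-S_*f^*\in\tilde V_*$. Parts (a) and (c) of Lemma \ref{lem:trunc} therefore give, for all such $\Lambda$ at once,
\begin{equation}\label{eq:reduce}
\|\tilde f_\Lambda-f^*\|_\infty\le(1+o(1))\max_{\Net_*}|S_\Lambda y-S_*f^*|+o(\Psi_m).
\end{equation}

For (i), condition on inputs in $E_1$. By \eqref{eq:subg} and a union bound,
\[
\max_{\Net_*}|S_*\zeta|\le\sqrt{2\bar v_*(h_*+\tau)}
\]
with probability at least $1-e^{-\tau}$. Insert this in \eqref{eq:reduce} and use parts (a) and (b) of Lemma \ref{lem:trunc}. The complement of $E_1\cap E_2$ has probability at most $m^{-1/3}$, so (i) follows.

For (ii), insert Lemma \ref{lem:select} in \eqref{eq:reduce}. We have $U_*\le(1+o(1))\Psi_m$, and $\tau_0/h_*\to0$ because $h_*\asymp\omega$. This proves (ii).\qed

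\subsection{Proof of Theorem \ref{thm:lower}}

We use two classical facts about centered Gaussian vectors. By Anderson's inequality \cite{And}, the probability of a symmetric convex set does not increase when the vector is translated or its covariance is increased in the semidefinite order. By Slepian's inequality \cite{Sle}, if the variances are fixed, then $\Prob(\max_jZ_j\le z)$ does not decrease when the correlations are increased.

Let $\Lambda=(1-1/\omega)\Lambda_m$, $\Pi=\Pi_\Lambda$ and $q=\dim V_\Lambda$. By \eqref{eq:weyl}, $q\asymp\Lambda^{d/2}=e^{O(\omega)}$. Put
\[
\Phi=(\psi_k)_{k\le q},\qquad\Sigma=\int\Phi\Phi^Td\nu\succeq p_{\min}I,\qquad\hat\Sigma=\frac1m\sum_{i\le m}\Phi(x_i)\Phi(x_i)^T.
\]
Let $Z$ be a centered Gaussian field, independent of the inputs, with covariance $\mathcal C(x,z)=\Phi(x)^T\Sigma^{-1}\Phi(z)$.

\emph{Step 1: reduction to the maximum of $Z$.} Let $\pi$ be the law of $f=\vartheta^T\Phi$ with $\vartheta\sim N(0,\frac\omega mI)$. The set $\mathcal S=\{|\vartheta|^2\le\omega^2q/m\}$ has $\pi(\mathcal S)\ge1-1/\omega$. Since $s\Lambda^\gamma\le(1-\frac\gamma{2\omega})\log m$, on $\mathcal S$ we have
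\[
\sum_ke^{s\mu_k^\gamma}\vartheta_k^2\le\omega^2q\,e^{-\gamma e^\omega/(2\omega)}\to0,\qquad\|f\|_\infty\le m^{-1/2+o(1)}.
\]
So $\mathcal S$ lies in the class over which the supremum is taken.

Condition on all the inputs, and set
\[
\mathcal L_f=\exp\Big(\sigma^{-2}\sum_{i\le m}\big(y_if(x_i)-\tfrac12f(x_i)^2\big)\Big).
\]
In the Gaussian model, $d\Prob_f/d\Prob_0=\mathcal L_f$. In the binary model, $y_i^2=\sigma^2$. The inequality $\log(1+z)\le z-z^2/2+|z|^3/3$ then gives, for $f\in\mathcal S$,
\[
\frac{d\Prob_f}{d\Prob_0}=\prod_{i\le m}\Big(1+\frac{y_if(x_i)}{\sigma^2}\Big)\le\mathcal L_f\,e^{m\|f\|_\infty^3/\sigma^3}\le2\mathcal L_f.
\]
In both models, $\E_0\mathcal L_f\le1$ for every $f\in V_\Lambda$; in the binary model this is the inequality $\cosh z\le e^{z^2/2}$.

For any fixed labels, the probability measure proportional to $\mathcal L_f\,\pi(df)$ is Gaussian in $\vartheta$. On the event \eqref{eq:gram}, its covariance satisfies
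\[
\Big(\frac m\omega I+\frac m{\sigma^2}\hat\Sigma\Big)^{-1}\succeq\frac{\sigma_m^2}m\,\Sigma^{-1}
\]
for a deterministic sequence $\sigma_m\to\sigma$. Fix an estimator $\hat f$, and let
\[
\Omega_f=\Big\{\max_{j\in I_m}|\hat f(x_j)-f(x_j)|\le(1-\eta)\Psi_m\Big\}.
\]
By Anderson's inequality, on the event \eqref{eq:gram} we have $\int\mathbf 1_{\Omega_f}\mathcal L_f\,\pi(df)\le\beta_m\int\mathcal L_f\,\pi(df)$, where
\[
\beta_m=\Prob\Big(\frac{\sigma_m}{\sqrt m}\max_{j\in I_m}|Z(x_j)|\le(1-\eta)\Psi_m\ \Big|\ x_1,\dots,x_N\Big).
\]
Integrating over the labels under $\Prob_0$, and then over the inputs, gives
\[
\int_{\mathcal S}\Prob_f(\Omega_f)\,\pi(df)\le2\,\E\beta_m+o(1).
\]
The right side does not depend on $\hat f$. It remains to prove that $\E\beta_m\to0$.

\emph{Step 2: the variance of $Z$.} We use the commutator argument familiar from Szeg\H o limit theorems. Let $\chi$ be a coordinate function of $\R^D$. Expanding the square gives
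\[
\iint\Pi(x,z)^2(\chi(x)-\chi(z))^2\,dx\,dz=2\sum_{k\le q}\|(I-\Pi)(\chi\psi_k)\|_2^2.
\]
For $k\le q$ we have
\[
\|(\Delta-\mu_k)(\chi\psi_k)\|_2=\|\psi_k\Delta\chi-2\nabla\chi\cdot\nabla\psi_k\|_2\le C\sqrt\Lambda.
\]
So each term with $\mu_k\le\Lambda-\Lambda^{3/4}$ is at most $C\Lambda^{-1/2}$. The other terms are bounded, and by \eqref{eq:weyl} there are $o(q)$ of them. Summing over the coordinates, $\iint\Pi(x,z)^2|x-z|^2\,dx\,dz=o(q)$. Since $\iint\Pi^2=q$ and $p$ is uniformly continuous, it follows that
\[
\iint\Pi(x,z)^2|p(x)-p(z)|\,dx\,dz=o(q).
\]

Now $\Phi(x)^T\Sigma\Phi(x)=\int\Pi(x,z)^2p(z)\,dz$ and $\int\Pi(x,z)^2dz=\Pi(x,x)\asymp q$. Therefore $\Phi(x)^T\Sigma\Phi(x)/\Pi(x,x)$ converges to $p(x)$ in $L^1(dx)$. By the Cauchy--Schwarz inequality,
\[
\mathcal C(x,x)\ge\frac{\Pi(x,x)^2}{\Phi(x)^T\Sigma\Phi(x)}.
\]
Put $\eta'=\eta/2$. The open set $\{p<p_{\min}/(1-\eta'/2)\}$ is not empty. Together with \eqref{eq:weyl}, this shows that
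\[
\mathcal U=\{x:\ \mathcal C(x,x)\ge(1-\eta')c_d\Lambda^{d/2}/p_{\min}\}
\]
satisfies $\nu(\mathcal U)\ge c_\eta>0$ for large $m$.

\emph{Step 3: many weakly correlated inputs.} Let $\varrho(x,z)$ be the correlation of $Z(x)$ and $Z(z)$. We have $\iint\mathcal C^2\,d\nu\,d\nu=q$ and $\mathcal C(x,x)\ge\Pi(x,x)/\max p\ge cq$. Hence $\E\varrho(x_1,x_2)^2\le C/q$.

Take the first $J=\lfloor\Lambda^{d/2}/\omega\rfloor$ indices of $I_m$. Then $J\to\infty$ and $J=o(q)$. With probability tending to one, at least $c_\eta J/2$ of these inputs lie in $\mathcal U$. The expected number of pairs with $|\varrho|>\eta'$ is $O(J^2/q)=o(J)$. Delete one member of each such pair. With probability tending to one, there remain at least $J'=\lceil c_\eta J/4\rceil$ inputs in $\mathcal U$ with pairwise correlations at most $\eta'$.

Apply Slepian's inequality to the standardized values of $Z$ at $J'$ such inputs. Compare them with $\sqrt{\eta'}g_0+\sqrt{1-\eta'}g_j$, where the $g_j$ are independent standard normal variables. Since $\max_{j\le J'}g_j/\sqrt{2\log J'}\to1$ in probability, the largest standardized value exceeds $(1-\eta')\sqrt{2\log J'}$ with probability tending to one. Finally, $2\log J'=(d+o(1))\log\Lambda_m$. So, with probability tending to one,
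\[
\frac{\sigma_m}{\sqrt m}\max_{j\in I_m}|Z(x_j)|\ge(1-o(1))(1-\eta')^{3/2}\Psi_m>(1-\eta)\Psi_m.
\]
Thus $\E\beta_m\to0$.\qed

\subsection{Proof of Theorem \ref{thm:plain}}

In this proof, the norm $\|\cdot\|_\infty$ of a vector is its maximum over the $N$ inputs. Put
\[
\Theta=\epsilon^{-d/2}=m^{\alpha/2},\qquad\beta=\sqrt{\Theta\log m/m},\qquad A_N=\epsilon L_{un}.
\]

\emph{Step 1: powers of $A_N$.} Define
\[
Au=uK_\epsilon p-K_\epsilon(pu)=u(K_\epsilon p-p)-(K_\epsilon(pu)-pu).
\]
By Lemma \ref{lem:expand}, $\|Au\|_{C^j}\le C\epsilon\|u\|_{C^{j+2}}$. So $f_j=A^jf^*$ satisfies $\sup_\M|f_j|\le C\epsilon^j$ for $0\le j\le l$. Note that $\epsilon^l\le m^{-1/2}$.

Let $u$ be one of $1,f_0,\dots,f_{l-1}$. Given $x_i$, the variables $K_\epsilon(x_i,x_j)u(x_j)$ with $j\ne i$ are independent, are bounded by $C\Theta$, and have variance at most $C\Theta$. The term $j=i$ is also at most $C\Theta$. We apply Bernstein's concentration inequality with failure probability $2N^{-2}$ and use $\log N/N\le\log m/m$. By a union bound, with probability at least $1-C/m$, all these $u$ satisfy
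\[
\max_{i\le N}\Big|\frac1N\sum_{j\le N}K_\epsilon(x_i,x_j)u(x_j)-K_\epsilon(pu)(x_i)\Big|\le C\beta.
\]
We work on this event, which is invariant under permutations of the inputs. On it, $c\le\mathsf d_i\le C$, the operator $A_N$ is bounded by $C$ for $\|\cdot\|_\infty$, and $\|A_Nf_j-f_{j+1}\|_\infty\le C\beta$ for $j<l$. Telescoping gives
\begin{equation}\label{eq:power}
\|A_N^lf^*\|_\infty\le C\beta.
\end{equation}

\emph{Step 2: the space $\tilde V_\Lambda$.} For $u\in\R^N$ we have $\mathsf d_iu_i=(A_Nu)_i+N^{-1}\sum_jK_\epsilon(x_i,x_j)u_j$. Since $N^{-1}\sum_jK_\epsilon(x_i,x_j)^2\le\Theta\mathsf d_i$, it follows that
\begin{equation}\label{eq:smoothing}
\mathsf d_{\min}\|u\|_\infty\le\|A_Nu\|_\infty+C\sqrt\Theta\,\|u\|_N.
\end{equation}
Let
\[
\chi=\max_i|\Phi_\Lambda(x_i)|=\sup\{\|u\|_\infty:u\in\tilde V_\Lambda,\ \|u\|_N\le1\}.
\]
The operator $A_N$ maps $\tilde V_\Lambda$ into itself, with norm at most $\mathsf d_{\min}/2$ for $\|\cdot\|_N$. So \eqref{eq:smoothing} gives $\mathsf d_{\min}\chi\le\mathsf d_{\min}\chi/2+C\sqrt\Theta$. Hence $\chi^2\le C\Theta$ and $\dim\tilde V_\Lambda=N^{-1}\sum_i|\Phi_\Lambda(x_i)|^2\le C\Theta$.

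Let $P$ be the orthogonal projection of $\R^N$ onto $\tilde V_\Lambda$, and let $g=f^*-Pf^*$. Since $P$ commutes with $A_N$, \eqref{eq:power} gives $\|A_N^lg\|_N\le C\beta$ and $\|A_N^lg\|_\infty\le C(1+\chi)\beta$. On $\tilde V_\Lambda^\perp$, the eigenvalues of $A_N$ exceed $\mathsf d_{\min}/2$. Thus $\|A_N^jg\|_N\le C\beta$ for $0\le j\le l$. Applying \eqref{eq:smoothing} to $A_N^jg$ for $j=l-1,\dots,0$ in turn gives $\|g\|_\infty\le C\sqrt\Theta\beta$.

\emph{Step 3: regression.} Given the unordered set of inputs, the labeled inputs form a uniform sample without replacement. The eigenvectors can be chosen as functions of this set. Then $G_\Lambda$ has conditional mean $I$, and the conditional mean of $\|G_\Lambda-I\|_F^2$ is at most $\chi^4/m\le Cm^{\alpha-1}$. So, outside an event of probability $Cm^{\alpha-1}\le Cm^{-\alpha}$, we have $G_\Lambda\succeq I/2$ and $\kappa_\Lambda\le C\Theta$. Decompose
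\[
\tilde f_\Lambda-f^*=(\tilde f_\Lambda-S_\Lambda y)+(S_\Lambda g-g)+S_\Lambda\zeta.
\]
On $E_2$, the first term is at most $C\sqrt\Theta\,m^{-3/4}$ by \eqref{eq:filtererror}. The second is at most $C\Theta\beta=Cm^{-1/2+3\alpha/4}\sqrt{\log m}$ by \eqref{eq:stab}. For the third, given the inputs,
\[
\E\|S_\Lambda\zeta\|_m^2\le\sigma^2\dim\tilde V_\Lambda/m\le C\Theta/m.
\]
Apply \eqref{eq:stab} to the sample values of $S_\Lambda\zeta$ and use Markov's inequality. With probability at least $1-m^{-\alpha}$, this gives $\|S_\Lambda\zeta\|_\infty\le C\Theta m^{(\alpha-1)/2}=Cm^{-1/2+\alpha}$. Adding the three bounds proves the theorem.\qed

\appendix

\section{Proofs of Lemmas \ref{lem:expand} and \ref{lem:ls}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:expand}]
Outside a fixed neighborhood of the diagonal, $K_\epsilon$ and each of its derivatives are $O(e^{-c/\epsilon})$. The function $z\mapsto|x-z|^2$ on $\M$ has a nondegenerate minimum at $x$, with Hessian equal to twice the metric. The Morse lemma with parameters gives, locally in $x$, smooth coordinates $z=z(x,v)$, $v\in\R^d$, with $|x-z(x,v)|^2=|v|^2$. Their volume density $\mathcal J$ satisfies $\mathcal J(x,0)=1$. Up to an error $O(e^{-c/\epsilon}\|u\|_\infty)$ in $C^j$,
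\[
K_\epsilon u(x)=\int_{\R^d}(4\pi\epsilon)^{-d/2}e^{-|v|^2/(4\epsilon)}\,\chi(v)\,u(z(x,v))\,\mathcal J(x,v)\,dv,
\]
where $\chi$ is a smooth cut-off equal to one near the origin.

Differentiate at most $j$ times in $x$, and expand the factor following the Gaussian in $v$, with remainder $O(|v|^{2l}\|u\|_{C^{2l+j}})$. Terms of odd degree integrate to zero. Terms of degree $2i$ give $\epsilon^iP_iu$, with $P_0=I$. The remainder gives $O(\epsilon^l\|u\|_{C^{2l+j}})$. The locally defined operators $P_i$ agree on overlaps, by uniqueness of asymptotic expansions. Finally, $P_1$ is $-\Delta$ plus multiplication by a function \cite{CL}, so $uP_11-P_1u=\Delta u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ls}]
The vector $a_\Lambda(x)$ lists the sample values of the function $m^{-1}\Phi_\Lambda(x)^TG_\Lambda^{-1}\Phi_\Lambda(\cdot)$. This function lies in $\tilde V_\Lambda\subset\tilde V_{\Lambda'}$, so both $S_\Lambda$ and $S_{\Lambda'}$ reproduce it. Evaluating at $x$ gives
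\[
a_{\Lambda'}(x)^Ta_\Lambda(x)=|a_\Lambda(x)|^2=\kappa_\Lambda(x)/m.
\]
This proves \eqref{eq:pyth}, and \eqref{eq:stab} follows by the Cauchy--Schwarz inequality.

Let $\mathbf E=\mathrm{diag}(e^{-t\tilde\mu_k/2})_{\tilde\mu_k\le\Lambda}$, and let $\mathbf X$ have rows $m^{-1/2}\Phi_\Lambda(x_i)^T\mathbf E$. Then $\mathbf H=\mathbf X\mathbf X^T$. Put $\mathbf T=\mathbf X^T\mathbf X=\mathbf EG_\Lambda\mathbf E$. Since $\mathbf X^Tg_\lambda(\mathbf H)=g_\lambda(\mathbf T)\mathbf X^T$,
\[
\tilde f_\Lambda(x)-S_\Lambda y(x)=\big(\mathbf T^{-1/2}\mathbf E\Phi_\Lambda(x)\big)^T\big(\mathbf Tg_\lambda(\mathbf T)-I\big)\big(m^{-1/2}\mathbf T^{-1/2}\mathbf X^Ty\big).
\]
The first factor has norm $\sqrt{\kappa_\Lambda(x)}$, and the last has norm at most $\|y\|_m$. By \eqref{eq:filter} and \eqref{eq:lambda}, the middle factor has norm at most $\lambda\|\mathbf T^{-1}\|\le\lambda e^{t\Lambda}\|G_\Lambda^{-1}\|\le\|G_\Lambda^{-1}\|/m$.
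\end{proof}

\section{Proof of Theorem \ref{thm:eigen}}\label{app:eigen}

We use the parameters of Subsection \ref{sec:graph}, so $\epsilon^n=m^{-5}$ and $\delta^d=m^{-1/2}$. Put $\bar\Lambda=e^{\omega^2}+1=m^{o(1)}$. Let $E_1$ be the event on which the labeled inputs are distinct, every point of $\M$ is within geodesic distance $\delta$ of one of them, and \eqref{eq:gram} holds on $V_{\bar\Lambda}$.

The manifold is covered by $O(m^{1/2})$ balls of radius $\delta/2$. Each ball contains no labeled input with probability at most $e^{-c\sqrt m}$. Hence $\Prob(E_1)\ge1-m^{-1/2+o(1)}$. The rest of the proof is deterministic on $E_1$.

\emph{Step 1: the weights form a quadrature rule.} Let $j=2n+d$. For $u\in C^j$ we have $\|u\|_\infty\le\max_i|u(x_i)|+\delta\|\nabla u\|_\infty$. The interpolation inequality $\|\nabla u\|_\infty\le C\|u\|_\infty^{1-1/j}\|u\|_{C^j}^{1/j}$ and Young's inequality then give
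\begin{equation}\label{eq:sampling}
\|u\|_\infty\le2\max_{i\le m}|u(x_i)|+C\delta^j\|u\|_{C^j}.
\end{equation}
Regard $u\mapsto\int u\,dx$ as a functional on the subspace $\{((u(x_i))_i,u):u\in C^j\}$ of $\R^m\times C^j$. It is dominated by $\mathrm{vol}(\M)$ times the right side of \eqref{eq:sampling}. A Hahn--Banach extension provides $w^0\in\R^m$ with
\[
\sum_i|w_i^0|\le2\,\mathrm{vol}(\M),\qquad\Big|\sum_iw_i^0u(x_i)-\int u\,dx\Big|\le C\delta^j\|u\|_{C^j}.
\]

The coefficients $b_l$ satisfy $\sum_lb_l=1$ and $\sum_lb_ll^i=0$ for $1\le i<n$. Lemma \ref{lem:expand} and direct differentiation give
\begin{equation}\label{eq:kbar}
\|\bar Ku-u\|_\infty\le C\delta^n\|u\|_{C^{2n}},\qquad\delta^j\sup_x\|\bar K(x,\cdot)\|_{C^j}\le C\delta^{j-(d+j)/2}=C\delta^n.
\end{equation}
So the objective of \eqref{eq:lp} is at most $C\delta^n$ at $w^0$, and therefore also at $w$. It follows that $\sum_i|w_i|\le C$, and that $\phi=\sum_iw_i\bar K(\cdot,x_i)-1$ satisfies $\max_i|\phi(x_i)|\le C\delta^n$. By \eqref{eq:sampling} and \eqref{eq:kbar}, $\|\phi\|_\infty\le C\delta^n$. Consequently,
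\begin{equation}\label{eq:quad}
\Big|\sum_iw_iu(x_i)-\int u\,dx\Big|=\Big|\sum_iw_i(u-\bar Ku)(x_i)+\int u\phi\,dx\Big|\le C\delta^n\|u\|_{C^{2n}}.
\end{equation}

\emph{Step 2: consistency of the quadratic forms.} For $u,v\in\W$, with vectors of sample values $\mathbf u,\mathbf v$, define
\[
\mathcal B(u,v)=\mathbf u^T\mathbf B\mathbf v,\qquad\mathcal A(u,v)=\mathbf u^T(\mathbf L+\mathbf B)\mathbf v+\rho\langle u,v\rangle_\W.
\]
Since $\W$ embeds in $C^{2n+2}$, \eqref{eq:quad} gives
\begin{equation}\label{eq:B}
|\mathcal B(u,v)-\langle u,v\rangle|\le Cm^{-5}\|u\|_\W\|v\|_\W.
\end{equation}

Let $\Xi(x,z)=\frac12\bar J(x,z)(u(x)-u(z))(v(x)-v(z))$. In each variable, its $C^{2n}$ norm is at most $C\epsilon^{-1-d/2-n}\|u\|_\W\|v\|_\W\le C\epsilon^{-2n}\|u\|_\W\|v\|_\W$. Apply \eqref{eq:quad} in each variable, using $\sum_i|w_i|\le C$ and $\delta^n=\epsilon^{3n}$. This gives
\[
\Big|\mathbf u^T\mathbf L\mathbf v-\iint\Xi\,dx\,dz\Big|\le C\epsilon^n\|u\|_\W\|v\|_\W.
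\]
By symmetry, Lemma \ref{lem:expand} with $n+1$ terms, and the identities for $b_l$,
\[
\iint\Xi\,dx\,dz=\sum_{l=1}^n\frac{b_l}{l\epsilon}\langle uK_{l\epsilon}1-K_{l\epsilon}u,v\rangle=\langle\Delta u,v\rangle+O(\epsilon^n\|u\|_\W\|v\|_\W).
\]
Since $\bar\Lambda m^{-5}=o(\rho)$, we conclude that for all $-1\le\mu\le\bar\Lambda$,
\begin{equation}\label{eq:forms}
\big|\mathcal A(u,v)-(1+\mu)\mathcal B(u,v)-\langle(\Delta-\mu)u,v\rangle-\rho\langle u,v\rangle_\W\big|\le\frac\rho2\|u\|_\W\|v\|_\W.
\end{equation}
Taking $\mu=-1$ gives
\begin{equation}\label{eq:coercive}
\mathcal A(v,v)\ge\|v\|_2^2+\frac\rho2\|v\|_\W^2.
\end{equation}

The function $\sum_i(\mathbf Q^{-1}\mathbf v)_iQ(x_i,\cdot)$ has the least $\W$-norm among functions with sample values $\mathbf v$, and its squared norm is $\mathbf v^T\mathbf Q^{-1}\mathbf v$. Hence \eqref{eq:coercive} shows that $\mathbf A$ is positive definite. In particular, $\tilde\mu_k>-1$ and $\mathbf A\mathbf v_k=(1+\tilde\mu_k)\mathbf B\mathbf v_k$. By the reproducing property,
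\begin{equation}\label{eq:eig}
\mathcal A(\tilde\psi_k,v)=\mathbf v_k^T\mathbf A\mathbf v=(1+\tilde\mu_k)\mathcal B(\tilde\psi_k,v)\qquad(v\in\W).
\end{equation}
If $v$ is $\mathcal A$-orthogonal to $\tilde V_\Lambda$, then by \eqref{eq:eig} it is also $\mathcal B$-orthogonal to $\tilde V_\Lambda$. For such $v$, expanding $\mathbf v$ in the diagonalizing basis gives
\begin{equation}\label{eq:complement}
(1+\Lambda)\mathcal B(v,v)\le\mathbf v^T\mathbf A\mathbf v\le\mathcal A(v,v).
\end{equation}
We shall also use the Sobolev and interpolation bound
\begin{equation}\label{eq:interp}
\|v\|_{C^1}\le C\|v\|_{W^{3n/2}}\le C\|v\|_2^{1/2}\|v\|_\W^{1/2},
\end{equation}
and the fact that $\|u\|_\W\le m^{o(1)}\|u\|_2$ for $u\in V_{\bar\Lambda}$.

\emph{Step 3: proof of (c).} Let $\mu_k\le\Lambda-1$, and let $v$ be the component of $\psi_k$ that is $\mathcal A$-orthogonal to $\tilde V_\Lambda$. By \eqref{eq:complement}, orthogonality and \eqref{eq:forms},
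\begin{align*}
\frac{\mathcal A(v,v)}{1+\Lambda}&\le\mathcal A(v,v)-(1+\mu_k)\mathcal B(v,v)\\
&=\mathcal A(\psi_k,v)-(1+\mu_k)\mathcal B(\psi_k,v)\le\frac{3\rho}2\|\psi_k\|_\W\|v\|_\W.
\end{align*}
With \eqref{eq:coercive}, this gives first $\|v\|_\W\le m^{o(1)}$ and then $\|v\|_2\le m^{-2+o(1)}$. By \eqref{eq:interp}, $\|v\|_\infty\le m^{-1+o(1)}$. Since $\dim V_{\Lambda-1}\le m^{o(1)}$, part (c) follows by linearity.

\emph{Step 4: $\tilde V_\Lambda$ is close to a subspace of $V_{\Lambda+1}$.} Let $\tilde\mu_k\le\Lambda$, and write $\tilde\psi_k=u_0+v$ with $u_0=\Pi_{\Lambda+1}\tilde\psi_k$. Then $\langle(\Delta-\tilde\mu_k)\tilde\psi_k,v\rangle\ge\|v\|_2^2$. So \eqref{eq:forms} and \eqref{eq:eig} give
\[
\|v\|_2^2+\rho\langle u_0+v,v\rangle_\W\le\frac\rho2\|u_0+v\|_\W\|v\|_\W,
\]
and hence
\[
\|v\|_2^2+\frac\rho2\|v\|_\W^2\le\frac{3\rho}2\|u_0\|_\W\|v\|_\W.
\]
Thus $\|v\|_\W\le3\|u_0\|_\W$ and $\|v\|_2\le3\sqrt\rho\|u_0\|_\W$. In particular, $\|\tilde\psi_k\|_\W\le m^{o(1)}\|\tilde\psi_k\|_2$. Now \eqref{eq:B} and $\mathcal B(\tilde\psi_k,\tilde\psi_k)=1$ imply $\|\tilde\psi_k\|_2\le2$. Using \eqref{eq:interp}, we obtain
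\begin{equation}\label{eq:single}
\|\tilde\psi_k\|_\W\le m^{o(1)},\qquad\|(I-\Pi_{\Lambda+1})\tilde\psi_k\|_{C^1}\le m^{-1+o(1)}.
\end{equation}

Let $q\le m$ be the number of indices with $\tilde\mu_k\le\Lambda$, and let $u=\vartheta^T\Phi_\Lambda$ with $|\vartheta|=1$. Then $\mathcal B(u,u)=1$. By \eqref{eq:single} and \eqref{eq:B},
\[
\big|\|u\|_2^2-1\big|\le q\,m^{-5+o(1)},\qquad\|(I-\Pi_{\Lambda+1})u\|_{C^1}\le\sqrt q\,m^{-1+o(1)}.
\]
Both bounds tend to zero. So, uniformly in $\vartheta$ and $\Lambda$, the function $u_0=\Pi_{\Lambda+1}u$ satisfies
\begin{equation}\label{eq:close}
\|u_0\|_2=1+o(1),\qquad\|u-u_0\|_{C^1}=o(1).
\end{equation}

\emph{Step 5: proof of (a) and (b).} Keep the notation of \eqref{eq:close}. By \eqref{eq:gram},
\[
(\vartheta^TG_\Lambda\vartheta)^{1/2}=\|u\|_m\ge\|u_0\|_m-o(1)\ge\sqrt{p_{\min}}-o(1).
\]
By \eqref{eq:weyl} and $\Lambda\ge e^{\sqrt\omega}$,
\[
|\vartheta^T\Phi_\Lambda(x)|\le\Pi_{\Lambda+1}(x,x)^{1/2}\|u_0\|_2+o(1)\le(1+o(1))(c_d\Lambda^{d/2})^{1/2}.
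\]
Taking the supremum over $\vartheta$ and using $\kappa_\Lambda\le\|G_\Lambda^{-1}\|\,|\Phi_\Lambda|^2$ proves (a). Finally, $\|u\|_\infty\ge c$ because $\|u\|_2=1+o(1)$. So \eqref{eq:bern} and \eqref{eq:close} give
\[
\|\nabla u\|_\infty\le C\sqrt{\Lambda+1}\,\|u_0\|_\infty+o(1)\le C'\sqrt\Lambda\,\|u\|_\infty,
\]
which proves (b).\qed

\end{document}
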